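\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\ket#1{| #1 \rangle}
\newcommand{\C}{{\mathbb C}}
\renewcommand{\H}{{\mathcal H}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\begin{document}

\title[Clique Cutsets and Distinguishability]{Clique Cutsets and Distinguishability of Quantum Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kribs, Mintah, Nathanson and Pereira proved that the chordal graphs are exactly those that guarantee one-way LOCC distinguishability of bipartite product states. We give the corresponding characterization for any number of parties and any order of measurements, for product states that may be mixed. The only obstruction is a nested sequence of vertex sets, each having no clique cutset in the graph of the party whose turn it is. This yields a characterization for unrestricted LOCC, which is unchanged if vanishing error is allowed and can be tested in polynomial time for a fixed number of parties. In contrast, we prove that the graphs guaranteeing two-way distinguishability of pure product states are coNP-hard to recognize.
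\end{abstract}

\maketitle

\section{Introduction}

Orthogonal product states need not be distinguishable by local operations and classical communication (LOCC), as the domino states of \cite{bennett} first showed. The local orthogonality relations of such states are recorded by one graph for each party \cite{upb}, and one would like to know which graphs guarantee that a protocol exists. Kribs, Mintah, Nathanson and Pereira settled this for two parties and a single message. Their main theorem \cite[Theorem 2]{kmnp} says that all sets of pure product states whose graphs satisfy $G_A\le G\le\overline{G_B}$ are one-way distinguishable, with Alice first, exactly when $G$ is chordal.

The closest later work is that of Kim, Kribs, Nathanson, Pereira and Plosker \cite{kknpp}, who introduced the analogous class $\mathcal G$ of \emph{distinguishable graphs} for two-way LOCC. They found families inside and outside $\mathcal G$, and proved closure properties that include complements, disjoint unions, joins and induced subgraphs. Graph methods have also been applied to sets of five or six states \cite{xu6,xu5} and to multiqubit product bases \cite{zhao}.

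In this paper we determine the graphs that guarantee distinguishability for every number of parties and every order of measurements (Theorem~\ref{main}), and for LOCC with no limit on communication (Theorem~\ref{full}). The product states may be mixed. For a single message the criterion is chordality. For two-way LOCC it says that every induced subgraph with at least two vertices has a clique cutset or has a complement with one. Sufficiency is in the spirit of the closure properties in \cite{kknpp} and rests on a known decomposition of positive matrices \cite{ahmr}. The new content is necessity, which we prove with long chains of domino vectors.

The states in the necessity proof are mixed, and we show that this cannot be avoided. Moreover, recognizing the pure-state class $\mathcal G$ is coNP-hard (Theorem~\ref{hard}). So unless $\mathrm P=\mathrm{NP}$, the theorem of \cite{kmnp} has no efficiently testable two-way analogue for pure states alone.

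Section~2 fixes terminology. Section~3 proves the characterizations and gives applications, and Section~4 treats pure states.

\section{Preliminaries}

Hilbert spaces are complex and finite-dimensional. Graphs are finite and simple, with vertex set $V$ of size $n$. We write $G'\le G$ for the subgraph relation, $G[U]$ for an induced subgraph, and $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. A \emph{non-edge} is a pair of distinct non-adjacent vertices. A \emph{connected set} is a nonempty set inducing a connected subgraph. Two sets \emph{touch} if they intersect or are joined by an edge.

\begin{defn}
A \emph{clique cutset} of a graph is a clique, possibly empty, whose removal leaves a disconnected graph. A nonempty set $U\subseteq V$ is an \emph{atom} of $G$ if $G[U]$ has no clique cutset. Atoms are not required to be maximal.
\end{defn}

Let $\{L_v\}_{v\in V}$ be nonzero subspaces of a Hilbert space, with projections $P_v$. For an operator $E\ge0$, let $\Gamma(E)$ be the graph in which distinct $u,v$ are adjacent when $P_uEP_v\ne0$. The subspaces are a \emph{representation} of $G$ if $\Gamma(I)=G$. Every graph has a \emph{standard representation}: take one orthonormal vector for each vertex and each edge, and let $L_v$ be spanned by the vectors of $v$ and of its incident edges.

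Now let $\rho_v=\rho_v^1\otimes\cdots\otimes\rho_v^m$, $v\in V$, be product density operators shared by $m\ge2$ parties. The supports of the $\rho^j_v$ give projections $P^j_v$ and graphs $\Gamma_j(E)$ for party $j$.

\begin{defn}
A \emph{pattern} is a tuple $(G_1,\dots,G_m)$ of graphs on $V$ such that each pair of distinct vertices is a non-edge of exactly one $G_j$. A collection of product states \emph{fits} the pattern if $\Gamma_j(I)\le G_j$ for all $j$.
\end{defn}

Product states are mutually orthogonal precisely when they fit some pattern. For two parties the patterns are the pairs $(G,\overline G)$, and fitting is the condition $G_A\le G\le\overline{G_B}$ of \cite{kmnp}.

We describe an LOCC \emph{protocol} in the usual way, by its accumulated measurement operators. It is a finite rooted tree whose nodes carry tuples $(E_1,\dots,E_m)$ of nonzero positive operators, with $(I,\dots,I)$ at the root. At an internal node one party $j$ measures, and the children are obtained by replacing $E_j$ with the terms of a decomposition of $E_j$ into positive operators. The state $\rho_v$ reaches a node with probability $\prod_j\tr(E_j\rho^j_v)$. Each leaf carries a guess, and the protocol \emph{distinguishes} the states if the guess is always correct. Error probabilities refer to the uniform prior.

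A protocol has \emph{order} $(w_1,\dots,w_r)$ if on every branch there are $r$ measurements, the $t$th made by party $w_t$. Trivial measurements are allowed, and consecutive measurements of one party can be merged. Thus one-way LOCC with Alice first has order $(1,2)$. We will use the standard fact that orthogonality must be preserved.

\begin{lem}\label{orth}
At a node of a distinguishing protocol, no pair $uv$ is an edge of all the graphs $\Gamma_j(E_j)$.
\end{lem}

\begin{proof}
At a leaf, one of the two states, say $\rho_v$, has probability zero. Then $E_jP_v^j=0$ for some $j$, so $\bigotimes_jP^j_uE_jP^j_v=0$. This equation passes to every node, since $\bigotimes_jE_j$ is the sum of the corresponding operators at the leaves below it.
\end{proof}

\section{Clique Cutsets and LOCC Distinguishability}

We start with the measurement used in all of our protocols. The case $\nu=0$ is the clique cutset decomposition of \cite{ahmr}, stated for subspaces. The other case is needed only in Section~4.

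\begin{lem}\label{split}
Let $E\ge0$ satisfy $\Gamma(E)[U]\le G[U]$. Let $U=S\sqcup C_1\sqcup\dots\sqcup C_k$, where the $C_i$ are nonempty and no two of them touch in $G$. Suppose that $G[S]$ has $\nu$ non-edges, that $k\ge2\nu+2$, and that either $\nu=0$ or every $L_v$ is one-dimensional. Then $E=E'+E''$ with $E',E''\ge0$ and
\[
\Gamma(E')[U]\le G[U],\qquad \Gamma(E'')[U]\le G[U].
\]
Moreover, for some $i\ne i'$ we have $E'P_v=0$ for all $v\in C_i$ and $E''P_v=0$ for all $v\in C_{i'}$.
\end{lem}

\begin{proof}
The spaces $\sum_{v\in C_i}E^{1/2}L_v$ are mutually orthogonal. Choose projections $R_i$ summing to $I$ whose ranges contain them. For $\mu\in\mathbb R^k$ put $E(\mu)=E^{1/2}(\sum_i\mu_iR_i)E^{1/2}$. Then $E(\mu)P_v=\mu_iEP_v$ for $v\in C_i$. Hence $P_uE(\mu)P_v=0$ for each non-edge $uv$ of $G[U]$ not contained in $S$.

The same condition for the non-edges in $S$ amounts to $2\nu$ real linear equations on $\mu$. The solution space has dimension at least two and contains $\mathbf 1=(1,\dots,1)$. It therefore contains a vector $\mu$ with least entry $0$ and greatest entry $1$. Take $E'=E(\mu)$ and $E''=E(\mathbf 1-\mu)$.
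\end{proof}

Our goal is a converse: on an atom, the local states can be chosen so that a party makes no progress. The following notion organizes the construction.

\begin{defn}
A \emph{domino} of $G$ is an ordered pair $(A,B)$ of connected sets that do not touch. Dominoes $(A,B)$ and $(C,D)$ \emph{cross} if each of $A,B$ touches each of $C,D$.
\end{defn}

The next proof uses the crossing relation on minimal separators, as in \cite{ps}.

\begin{lem}\label{connect}
Let $G$ be a non-complete graph with no clique cutset. If each of two dominoes crosses some domino, then they are joined by a sequence of dominoes in which consecutive terms cross.
\end{lem}

\begin{proof}
A component $D$ of $G-S$ is \emph{full} if $N(D)=S$, and $S$ is a \emph{minimal separator} if it has at least two full components. Every domino $(A,B)$ extends to a pair $(A^+,B^+)$ of full components of a minimal separator $S$. Indeed, let $B^+$ be the component of $G-(A\cup N(A))$ containing $B$, let $S=N(B^+)\subseteq N(A)$, and let $A^+$ be the component of $G-S$ containing $A$. In particular, the ends of any non-edge are separated by a minimal separator.

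Each minimal separator $S$ contains a non-edge $cd$, and $(\{c\},\{d\})$ crosses every pair of distinct full components of $S$. So these pairs lie in one class $[S]$ of the equivalence relation generated by crossing. A domino crossing $(A,B)$ also crosses $(A^+,B^+)$. It thus suffices to show that $[S]$ does not depend on $S$.

For minimal separators $S,T$, write $S\#T$ if $T$ separates two vertices of $S$. In that case $T$ meets every full component of $S$. Hence $T\#S$, and $S$ meets every full component of $T$. So each full component of $S$ touches each full component of $T$, and $[S]=[T]$. Let $\mathcal M$ be a connected component of the relation $\#$, and let $X$ be the union of its members. We show that $\mathcal M$ contains all minimal separators.

We claim that a minimal separator $T\notin\mathcal M$ cannot separate two vertices of $X$. Let $S\in\mathcal M$. Then $S\not\subseteq T$, since otherwise a minimal separator separating a non-edge of $S$ would be related to both $S$ and $T$. So $S\setminus T$ is nonempty and lies in a single component $D_S$ of $G-T$. As $S$ separates no two vertices of $T$, some full component of $S$ avoids $T$, and it lies in $D_S$. Every $S'$ with $S\#S'$ meets this full component, so $D_{S'}=D_S$. Thus $D_S$ is the same for all $S\in\mathcal M$, which proves the claim.

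Suppose $G-X$ has a component $Z$. The set $N(Z)$ is either a cutset or all of $X$, so it contains a non-edge $xy$. By the claim, a minimal separator separating $x$ from $y$ lies in $X$. This is impossible, as $x$ and $y$ are joined through $Z$. Hence $X=V$, and the claim puts every minimal separator in $\mathcal M$.
\end{proof}

A vertex is \emph{universal} if it is adjacent to all other vertices.

\begin{lem}\label{local}
Let $G$ be a non-complete graph with no clique cutset.
\begin{enumerate}
\item[(a)] Let $Q$ be a clique containing a non-universal vertex. There is a connected set $B$ such that $N(B)$ is not a clique, the set $Q'$ of vertices of $Q$ not touching $B$ is nonempty, and each vertex of $Q'$ is adjacent to all of $N(B)$.
\item[(b)] For every edge $uv$ there are crossing dominoes $(A,B),(C,D)$ such that either \textup{(i)} $A=\{u\}$ and $C=\{v\}$, or \textup{(ii)} both $u$ and $v$ touch each of $A,B,C$.
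\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $B$ maximal among the connected sets that fail to touch some vertex of $Q$. For $s\in N(B)$ the set $B\cup\{s\}$ touches every vertex of $Q'$, so $s$ is adjacent to all of $Q'$. Also $N(B)$ separates $B$ from $Q'$, so it is not a clique. Note that $(\{a\},B)$ crosses $(\{c\},\{d\})$ for every $a\in Q'$ and every non-edge $cd$ in $N(B)$.

(b) Crossing pairs exist by (a), and if $u,v$ are both universal then any such pair satisfies (ii). Otherwise apply (a) to $Q=\{u,v\}$. By symmetry assume $u\in Q'$. If $N(B)$ contains a non-edge $vd$, then $(\{u\},B),(\{v\},\{d\})$ satisfy (i). If not, take any non-edge $cd$ in $N(B)$. The vertex $v$ lies in $Q'$ or in $N(B)$, and in either case it is adjacent to $c$ and $d$. So $(\{c\},\{d\}),(\{u\},B)$ satisfy (ii).
\end{proof}

We will attach vectors to connected sets rather than to vertices. The next lemma converts them into a representation. Its use of large Laplacian weights to imitate contraction is familiar from the work of Colin de Verdi\`ere \cite{cdv}.

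\begin{lem}\label{lift}
Let $X_1,\dots,X_q$ be connected sets of $G$. Let $M$ be a positive definite $q\times q$ matrix with $M_{ik}=0$ whenever $X_i$ and $X_k$ do not touch. Then there are a representation $\{L_v\}$ of $G$ and vectors $y_i\in\sum_{v\in X_i}L_v$ with Gram matrix $M$.
\end{lem}

\begin{proof}
Define a Hermitian matrix $M'$ indexed by the pairs $(i,v)$ with $v\in X_i$, as follows. For each $i$, put $M_{ii}$ in one diagonal position $((i,v),(i,v))$. For each touching pair $X_i,X_k$ with $i<k$, choose equal or adjacent vertices $u\in X_i$ and $v\in X_k$. Put $M_{ik}$ in position $((i,u),(k,v))$ and its conjugate in the transposed position. All other entries are zero.

Let $\Lambda$ be the direct sum of the Laplacians of the graphs $G[X_i]$. Its kernel is spanned by the indicator vectors $\mathbf 1_i$ of its blocks, and $\langle\mathbf 1_i,M'\mathbf 1_k\rangle=M_{ik}$. So $M'$ is positive definite on $\ker\Lambda$, and a Schur complement shows that $M'+\lambda\Lambda$ is positive definite for large $\lambda$. Write it as the Gram matrix of vectors $y_{i,v}$. Then $y_{i,u}\perp y_{k,v}$ for every non-edge $uv$, and the vectors $y_i=\sum_vy_{i,v}$ have Gram matrix $M$. Let $L_v$ be the direct sum of $\operatorname{span}_i\{y_{i,v}\}$ and the subspace of $v$ in the standard representation.
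\end{proof}

\begin{thm}\label{key}
Let $U_1\supseteq\dots\supseteq U_s$ be atoms of $G$, each with at least two vertices. Call an operator $E\ge0$ \emph{degenerate} if, for some $t$, the graph $\Gamma(E)[U_t]$ is a proper subgraph of $G[U_t]$. Then $G$ has a representation in which $I$ is not a sum of degenerate operators.
\end{thm}

\begin{proof}
For $s=0$ any representation will do. If $U_1$ is a clique, extend the standard representation by a new basis vector that is added to $L_v$ for all $v\in U_1$. Every degenerate operator annihilates this vector, and we are done.

Otherwise let $U_1,\dots,U_h$ be the sets that are not cliques. Let $Q$ be a maximal clique of $G[U_h]$, containing $U_{h+1}$ if $h<s$. It has a vertex that is not universal in $G[U_h]$. Apply Lemma~\ref{local}(a) in $G[U_h]$ to obtain $B_1$ and $Q'$. Choose $a\in Q'$ and a non-edge $cd$ in the neighborhood of $B_1$ in $G[U_h]$.

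\emph{Step 1: a chain of dominoes.} We build dominoes $\Delta_i=(A_i,B_i)$, $1\le i\le\ell$, with consecutive terms crossing. Start with $\Delta_1=(\{a\},B_1)$ and $\Delta_2=(\{c\},\{d\})$. Fix an integer $\kappa$ greater than twice the number of edges of $G[U_1]$. For such an edge $e$, let $t(e)$ be the largest $t\le h$ with $e\subseteq U_t$.

Treat these edges in order of non-increasing $t(e)$. For the edge $e$, take $(A,B),(C,D)$ from Lemma~\ref{local}(b) applied in $G[U_{t(e)}]$, and say that $e$ has type (i) or (ii) accordingly. By Lemma~\ref{connect}, prolong the sequence inside $U_{t(e)}$ until it reaches $(C,D)$. Then append the \emph{block} of $e$, namely the $4\kappa+1$ dominoes
\[
(A,B),(C,D),(A,B),\dots,(C,D),(A,B).
\]
All dominoes from $\Delta_1$ to the end of this block lie in $U_{t(e)}$.

Form the following list of vectors in $\C^{\ell+1}$, each labelled by a connected set.
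\begin{itemize}
\item For each $i$, take $\ket{i-1}+\ket i$ with label $A_i$ and $\ket{i-1}-\ket i$ with label $B_i$.
\item For each edge $uv$ of type (ii) and each $\Delta_i=(C,D)$ in its block, take two more copies of $\ket{i-1}+\ket i$, labelled $\{u\}$ and $\{v\}$.
\item For each $v\in Q$, take with label $\{v\}$ the vector $\ket0+\ket1$ if $v\in Q'$, and $\ket0$ otherwise.
\end{itemize}
Call the vectors $x_1,\dots,x_q$, their labels $X_1,\dots,X_q$, and their Gram matrix $M$. They span $\C^{\ell+1}$.

Non-orthogonal vectors have touching labels. For the first kind this holds because consecutive dominoes cross. A vector of the second kind overlaps only its own copies and the vectors of the two neighboring dominoes $(A,B)$, so condition (ii) applies. For the third kind, $Q$ is a clique, the vertices of $Q'$ are adjacent to $c$ and $d$, and those of $Q\setminus Q'$ touch $B_1$.

\emph{Step 2: decompositions of $M$.} Call a $q\times q$ matrix $Y\ge0$ \emph{degenerate} if there are an index $t$ and an edge $uv$ of $G[U_t]$ such that $Y_{ik}=0$ in both of the following cases:
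\begin{itemize}
\item $X_i,X_k$ are subsets of $U_t$ that do not touch;
\item $X_i=\{u\}$ and $X_k=\{v\}$.
\end{itemize}
Suppose that $M$ is a sum of degenerate matrices. Each term $Y$ has $\ker Y\supseteq\ker M$, so it is the Gram matrix of $Tx_1,\dots,Tx_q$ for some linear map $T$. These maps satisfy $\sum_T T^*T=I$. If the block of $e$ begins with $\Delta_{p+1}$, put
\[
\zeta_e=\frac1\kappa\sum_{l=0}^{\kappa-1}\ket{p+4l},\qquad\text{so that}\quad\|\zeta_e\|^2=\frac1\kappa.
\]
Fix one term, with its $t$ and $uv$, and write $f_i=T\ket i$. We claim that
\begin{equation}\label{witness}
\operatorname{Re}\langle f_0,f_0+f_1\rangle\le2\sum_e\|T\zeta_e\|^2 .
\end{equation}

If $t>h$, then $u,v\in Q$. The vectors of the third kind show that one of $\|f_0\|^2$, $\langle f_0,f_0+f_1\rangle$, $\|f_0+f_1\|^2$ vanishes. So the left side of \eqref{witness} is zero.

If $t\le h$, let $e=uv$, so that $U_{t(e)}\subseteq U_t$. Up to the end of the block of $e$ we then have $f_{i-1}+f_i\perp f_{i-1}-f_i$, and hence $\|f_i\|=\|f_0\|$. Let $\mathcal A$ and $\mathcal C$ be the spans of the vectors $f_{i-1}+f_i$ over the dominoes of this block that equal $(A,B)$ and $(C,D)$ respectively. In type (i), $\mathcal A\perp\mathcal C$. In type (ii) each generator of $\mathcal C$ is orthogonal to itself, so $\mathcal C=0$. In both cases the reflections $R=2P_{\mathcal A}-I$ and $R'=2P_{\mathcal C}-I$ commute.

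For $\Delta_i=(A,B)$ in the block, $R$ fixes $f_{i-1}+f_i$. It negates $f_{i-1}-f_i$, because $A$ and $B$ do not touch. Thus $Rf_{i-1}=f_i$. Likewise $R'f_{i-1}=f_i$ for $\Delta_i=(C,D)$. As $(R'R)^2=I$, we get $f_{p+4l}=f_p$ for $l<\kappa$, and so $T\zeta_e=f_p$. The left side of \eqref{witness} is therefore at most $2\|f_0\|^2=2\|T\zeta_e\|^2$, which proves the claim.

Summing \eqref{witness} over all terms gives $1\le2\sum_e1/\kappa<1$. So $M$ is not a sum of degenerate matrices.

\emph{Step 3: the representation.} The degenerate matrices of trace one form a compact set. The sums of degenerate matrices form the cone over its convex hull, which is closed. So for some $\epsilon>0$ the positive definite matrix $M+\epsilon I$ is not such a sum. Apply Lemma~\ref{lift} to it. If $E$ is a degenerate operator for the resulting representation, then $[\langle y_i,Ey_k\rangle]$ is a degenerate matrix, since $y_i\in\sum_{v\in X_i}L_v$. Hence $I$ is not a sum of degenerate operators.
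\end{proof}

This gives the main result of the paper.

\begin{thm}\label{main}
Let $(G_1,\dots,G_m)$ be a pattern and let $w=(w_1,\dots,w_r)$, $r\ge1$, be a sequence of parties. The following are equivalent.
\begin{enumerate}
\item Every collection of product states fitting the pattern is distinguishable by a protocol of order $w$.
\item There are no sets $U_1\supseteq\dots\supseteq U_r$ with $|U_r|\ge2$ such that each $U_t$ is an atom of $G_{w_t}$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (2). The parties keep a set $U$ of candidates, initially $V$, such that states outside $U$ have probability zero and $\Gamma_j(E_j)[U]\le G_j[U]$ for all $j$. If $G_j[U]$ has a clique cutset, then Lemma~\ref{split} with $\nu=0$ and $k=2$ lets party $j$ shrink $U$ while keeping these properties. On turn $t$, party $w_t$ repeats this until the candidate set is an atom $U_t$ of $G_{w_t}$. By (2), $|U_r|=1$ on every branch, so the state is identified.

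Conversely, suppose that such sets exist, and put $U_0=V$. For each $j$, apply Theorem~\ref{key} to $G_j$ and the sets $U_t$ with $w_t=j$. Let $\rho^j_v$ be any density operator whose support is the resulting subspace of $v$. These product states fit the pattern. Suppose that a protocol of order $w$ distinguishes them.

If an operator is not a sum of degenerate operators, then some term of any decomposition of it is not one either. So there is a branch along which no $E_j$ is a sum of degenerate operators. We show by induction that after $t$ measurements on this branch,
\begin{equation}\label{inv}
\Gamma_j(E_j)[U_t]=G_j[U_t]\quad\text{for all }j.
\end{equation}
This is clear for $t=0$, and at step $t$ it persists for all parties other than $j=w_t$. A non-edge of $G_j[U_t]$ is an edge of every other $G_i$, hence of every other $\Gamma_i(E_i)$. By Lemma~\ref{orth} it is not an edge of $\Gamma_j(E_j)$. So $\Gamma_j(E_j)[U_t]\le G_j[U_t]$, and equality holds because $E_j$ is not degenerate.

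Consider the leaf of this branch. If party $j$ never measured, then $E_j=I$. If it last measured at step $t$, then \eqref{inv} shows that $\Gamma_j(E_j)[U_t]$ is connected, with at least two vertices. In either case $E_jP^j_v\ne0$ for all $v\in U_r$. Every state in $U_r$ thus reaches this leaf with positive probability, a contradiction.
\end{proof}

\begin{rmk}
For the pattern $(G,\overline G)$ and $w=(1,2)$, condition (2) says that every atom of $G$ is a clique. This is chordality, since induced cycles are atoms and a non-complete chordal graph has a clique cutset \cite{dirac}. So we recover the criterion of \cite[Theorem 2]{kmnp}, which shows in addition that pure counterexamples exist for this order.
\end{rmk}

We next remove the limit on communication. Call a representation of $G$ \emph{rigid} if every $E\ge0$ with $\Gamma(E)\le G$ is a scalar.

\begin{cor}\label{rigid}
A graph with at least two vertices and no clique cutset has a rigid representation.
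\end{cor}

\begin{proof}
Apply Theorem~\ref{key} with $s=1$ and $U_1=V$. Write $I$ as a sum of extreme elements of the cone $\mathcal K=\{E\ge0:\Gamma(E)\le G\}$. One of them, $F$, is not degenerate, so $\Gamma(F)=G$. The subspaces $F^{1/2}L_v$ of the range of $F$ form a representation of $G$. If $E\ge0$ has $\Gamma(E)\le G$ in this representation, then $F^{1/2}EF^{1/2}$ and $\|E\|F-F^{1/2}EF^{1/2}$ both lie in $\mathcal K$. Since $F$ is extreme, $E$ is a scalar.
\end{proof}

For pure states the next lemma is due to Cohen \cite[Theorem 3]{cohen}; see also \cite{kkb,clmo}. We give a proof that covers mixed states.

\begin{lem}\label{robust}
Let $(G_1,\dots,G_m)$ be a pattern with $n\ge2$. Suppose that for each $j$ the supports of the $\rho^j_v$ form a rigid representation of $G_j$. Then the error probability of LOCC protocols is bounded below by a positive constant.
\end{lem}

\begin{proof}
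On tuples of nonzero positive operators define
\[
\tau=\prod_j\tr E_j,\qquad
\omega=\max_{u\ne v}\prod_j\|P^j_uE_jP^j_v\|,\qquad
\delta=\max_j\Big\|\frac{E_j}{\tr E_j}-\frac{I}{\tr I}\Big\|.
\]
Fix $\eta>0$ so small that $\delta\le\eta$ forces every $E_j$ to be invertible with $\Gamma_j(E_j)\ge G_j$. If also $\omega=0$, then $\Gamma_j(E_j)\le G_j$ for all $j$, and so $\delta=0$ by rigidity. By compactness there is $c>0$ with $\omega>c\tau$ wherever $\delta=\eta$.

Set $g=\max(\omega,c\tau)$ where $\delta\le\eta$, and $g=\omega$ elsewhere. Near each point with $\delta=\eta$ we have $g=\omega$. So in each variable separately, $g$ is locally convex and hence convex. It is also positively homogeneous, and hence subadditive, in each variable. For any protocol this gives
\[
c\,\tau_0\le g(I,\dots,I)\le\sum_{\text{leaves}}g,\qquad\text{where}\quad\tau_0=\tau(I,\dots,I)=\sum_{\text{leaves}}\tau .
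\]

Let $\varepsilon$ be the probability of reaching a given leaf and guessing wrongly. We claim that $g^2\le C\tau\varepsilon$ there, with $C$ depending only on the states. Of two distinct vertices $u,v$ at least one, say $v$, is not the guess, and
\[
\|P^j_uE_jP^j_v\|^2\le\|E_j\|\,\|P^j_vE_jP^j_v\|\le C'\tr(E_j)\tr(E_j\rho^j_v).
\]
This bounds $\omega^2$. Where $\delta\le\eta$, the ratio $\varepsilon/\tau$ is bounded below by compactness, which bounds $(c\tau)^2$. The Cauchy--Schwarz inequality now gives $\sum\varepsilon\ge c^2\tau_0/C$.
\end{proof}

\begin{thm}\label{full}
For a pattern $(G_1,\dots,G_m)$ the following are equivalent.
\begin{enumerate}
\item Every collection of product states fitting the pattern is distinguishable by LOCC.
\item Every such collection is distinguishable by LOCC with arbitrarily small error.
\item No set of at least two vertices is an atom of all the graphs $G_j$.
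\end{enumerate}
\end{thm}

\begin{proof}
Under (3), some party can always shrink the candidate set as in the proof of Theorem~\ref{main}. This gives (1), with at most $n-1$ two-outcome measurements. Clearly (1) implies (2).

Suppose that $U$ is a common atom with $|U|\ge2$. Corollary~\ref{rigid} and Lemma~\ref{robust} give states indexed by $U$ whose error probability is bounded away from zero. Assign each remaining vertex a new basis vector at every party. The resulting collection fits the pattern and violates (2).
\end{proof}

\subsection{Applications and Examples}

Like chordality, both criteria can be tested efficiently.

\begin{cor}\label{poly}
For a fixed number of parties, the conditions of Theorems~\ref{main} and~\ref{full} can be decided in polynomial time.
\end{cor}

\begin{proof}
Run the protocol on the candidate sets alone. A step replaces $U=S\sqcup C_1\sqcup C_2$ by $U'=S\cup C_1$ and $U''=S\cup C_2$, where $S$ is a clique cutset of some $G_j[U]$. Such a cutset can be found in polynomial time \cite{tarjan}. Every atom of $G_j$ inside $U$ lies in $U'$ or in $U''$. So each criterion holds exactly when all the final sets are singletons.

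Let $\nu_i(U)$ count the non-edges of $G_i[U]$, and put $\Phi(U)=\prod_i(1+\nu_i(U))$. No non-edge of $G_j[U]$ lies in both $U'$ and $U''$, and at least one lies in neither. Hence $\Phi(U')+\Phi(U'')\le\Phi(U)$, and there are at most $\Phi(V)\le n^{2m}$ final sets.
\end{proof}

For two parties the following observation is convenient. Let $U$ be an atom of both $G$ and $\overline G$, with $|U|\ge2$. Both induced graphs are connected, so neither is complete, and so neither has a simplicial vertex. Thus:
\begin{itemize}
\item[$(*)$] in $G[U]$, every vertex has two non-adjacent neighbors and two adjacent non-neighbors.
\end{itemize}

\begin{exa}
The graph $G$ of the domino states \cite{bennett}, labelled as in \cite{kmnp}, has layers $\{2,3\}$, $\{8,9\}$, $\{6,7\}$, $\{4,5\}$. Consecutive layers are completely joined, $23$ and $45$ are edges, and $1$ is adjacent to the two middle layers. By $(*)$, a common atom with at least two vertices meets some layer. If it meets one layer, it contains the next in the cyclic order $\{2,3\},\{8,9\},\{4,5\},\{6,7\}$. So it contains all of $2,\dots,9$. Once any of these eight vertices is deleted, every fitting collection is distinguishable, whatever the dimensions and ranks.
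\end{exa}

\begin{exa}
Discrimination can require arbitrarily many rounds \cite{xd}, and Theorem~\ref{main} gives the exact worst case for each graph. Let $H_0=K_2$, and let $H_{k+1}$ be the join of $\overline{H_k}$ and $\overline{K_2}$. As a join of two non-complete graphs, $H_{k+1}$ has no clique cutset, and its complement is $H_k\sqcup K_2$. By induction, the longest sequence of atoms for $(H_k,\overline{H_k})$ in the order $(1,2,1,2,\dots)$ has $k+1$ terms. So exactly $k+2$ alternating measurements are needed when Alice starts.
\end{exa}

\section{LOCC and Pure Product States}

Following \cite{kknpp}, let $\mathcal G$ be the set of graphs $G$ such that every collection of \emph{pure} product states fitting $(G,\overline G)$ is distinguishable by LOCC. It contains every graph satisfying Theorem~\ref{full}(3). For pure states, however, Lemma~\ref{split} also applies to some cutsets that are not cliques, and we use this to encode a covering problem.

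\begin{thm}\label{hard}
Deciding whether a graph belongs to $\mathcal G$ is coNP-hard. This remains true if $\mathcal G$ is defined using arbitrarily small error.
\end{thm}

\begin{proof}
We reduce from the NP-complete problem Exact Cover by 3-Sets \cite{gj}. An instance is a family $\mathcal F$ of $3$-subsets of $\{1,\dots,N\}$ with $N=3p$, and the question is whether $p$ of them cover this set. After adding disjoint triples of new elements, we may assume that $p=\ell(\ell+1)$, where $\ell\ge2$ is a power of two.

The graph $G$ is built from the following disjoint parts:
\begin{itemize}
\item a clique $K=\{s_0,\dots,s_N\}$ and a path $y_0y_1\cdots y_N$;
\item an independent set $J$ of size $\ell+1$;
\item a clique $T_F$ of size $|F|+1$ for each $F\in\mathcal F\cup\{\{0\}\}$, where we write $T_0$ for $T_{\{0\}}$.
\end{itemize}
Join $J$ completely to $y_0$ and to each $T_F$ with $F\in\mathcal F$. Join $T_0$ completely to $y_N$. Join $s_i$ to every other vertex except $y_i$ and those of the $T_F$ with $i\in F$. We show that $G\in\mathcal G$ exactly when there is no exact cover.

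\emph{Suppose there is no exact cover.} It suffices to show that Lemma~\ref{split} applies, for one of the parties, to every candidate set $U$ with $|U|\ge2$. We may assume that $U$ is an atom of both $G$ and $\overline G$. By $(*)$,
\begin{equation}\label{cover}
\text{if $s_i\in U$, then $U$ meets some $T_F$ with $i\in F$.}
\end{equation}
If $U$ missed $J$, then by $(*)$ it would miss all $T_F$ with $F\in\mathcal F$. By \eqref{cover} it would then lie in $\{s_0,y_0,\dots,y_N\}\cup T_0$. This set induces a chordal graph, whose atoms are cliques, a contradiction. So $U$ meets $J$, and by $(*)$ it also meets $\{y_1,\dots,y_N\}\cup T_0$.

These two sets are separated by $K\cup\{y_0\}$, whose only non-edge is $s_0y_0$. So $s_0\in U$, and $U$ meets $T_0$ by \eqref{cover}. Each $K\cup\{y_i\}$ separates $J$ from $T_0$, so in the same way $s_i\in U$ for all $i$. By \eqref{cover}, the sets $F\in\mathcal F$ for which $U$ meets $T_F$ form a cover, and so there are at least $p+1$ of them. Removing $S=U\cap(K\cup J)$ from $G[U]$ therefore leaves at least $p+2$ components. As $S$ has at most $\binom{\ell+1}2=p/2$ non-edges, Lemma~\ref{split} applies. Hence $G\in\mathcal G$.

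\emph{Suppose there is an exact cover.} The unused cliques $T_F$ can be assigned new basis vectors, so we may discard them and assume that $\mathcal F$ is the cover. By Lemma~\ref{robust}, it suffices to give rigid representations of $G$ and $\overline G$ by single vectors.

Alice's space has orthonormal basis $e_F$ ($F\in\mathcal F$) and $f_0,\dots,f_{N+1}$. Assign $e_F$ to the vertices of $T_F$, $f_{N+1}$ to those of $T_0$, and $f_i+f_{i+1}$ to $y_i$. These vectors form a basis. Identify $\{e_F\}\cup\{f_0\}$ with $\mathbb Z_{p+1}$. By Singer's theorem \cite{singer}, there is a set of $\ell+1$ elements of $\mathbb Z_{\ell^2+\ell+1}$ whose differences include every nonzero element. Assign to the vertices of $J$ the characters indexed by this set.

To $s_i$ assign a generic vector orthogonal to the two vectors of its non-neighbors. The span of these two contains neither $f_i$ nor any other vector assigned outside $K$. So the vector of $s_i$ is orthogonal to none of those. The vectors of $K$ are pairwise non-orthogonal, since the dimension exceeds four. We thus have a representation of $G$.

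Let $E\ge0$ have $\Gamma(E)\le G$. The vectors of the non-neighbors of $T_F$ span $e_F^\perp$, so $e_F$ is an eigenvector. For $0\le i\le N$, the vectors of $\{y_{i+1},\dots,y_N\}\cup T_0$ span the same space as $f_{i+1},\dots,f_{N+1}$. The vectors of the vertices not touching this set span its orthogonal complement. So these spaces are invariant, and $E$ is diagonal. The non-edge $s_iy_i$ forces the eigenvalues at $f_i$ and $f_{i+1}$ to agree. The non-edges in $J$ force every nontrivial Fourier coefficient of the eigenvalues on $\mathbb Z_{p+1}$ to vanish. So $E$ is a scalar.

Bob's space is $\C^{N+1}\oplus\C^3$, where $g_0,\dots,g_N$ is an orthonormal basis of the first summand. Choose pairwise non-parallel unit vectors $h_{-2},h_{-1},\dots,h_{N+1}\in\C^3$ that are orthogonal exactly when consecutive. To do so, take each one generically in the plane orthogonal to its predecessor. Assign $g_i$ to $s_i$, $h_{-1}$ to the vertices of $J$, $h_i+\epsilon g_i$ to $y_i$, and $h_{N+1}\pm g_0$ to the two vertices of $T_0$. For $F\in\mathcal F$, assign to $T_F$ the Fourier basis built on $h_{-2}$ and $\{g_i\}_{i\in F}$. The sets $F$ are disjoint, so for small $\epsilon>0$ two vectors are orthogonal exactly when their vertices are adjacent in $G$. This is a representation of $\overline G$.

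Let $E\ge0$ have $\Gamma(E)\le\overline G$. Then $Eg_k$ is orthogonal to $g_i$ and $h_i$ for all $i\in\{0,\dots,N\}\setminus\{k\}$. Any three consecutive $h_i$ span $\C^3$, so each $g_k$ is an eigenvector and $\C^3$ is invariant. The path now gives $\langle h_i,Eh_{i+1}\rangle=0$ for $0\le i<N$, so $h_1,\dots,h_{N-1}$ are eigenvectors. As $h_1$ is not orthogonal to any of $h_3,h_4,h_5$, the operator $E$ is a scalar on $\C^3$. Finally, for each clique $T_F$, including $T_0$, the operator $E$ is diagonal in both the Fourier basis and the basis on which it is built. So every $g_i$ has this same eigenvalue, and $E$ is a scalar.
\end{proof}

\subsection{An Example}

The same construction shows that mixed states are needed in Theorems~\ref{main} and~\ref{full}.

\begin{exa}
Build $G$ as above from three disjoint triples, so $N=9$, but take $|J|=2$. It has $36$ vertices. In the first half of the proof, $S$ now has at most one non-edge and leaves at least four components. So $G\in\mathcal G$, and at most $35$ two-outcome measurements are used.

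In the second half, assign to one vertex of $J$ the trivial character of $\mathbb Z_4$, and to the other the span of the three remaining characters. The same arguments show that both representations are rigid. So some collection fitting $(G,\overline G)$, with just one mixed member, cannot be distinguished even with arbitrarily small error.
\end{exa}

\section{Conclusions and Future Work}

Clique cutsets determine which orthogonality patterns guarantee local distinguishability of product states, and in which orders the parties may measure. Chordality is the case of two parties and one message.

Two questions are left open. We have given only a lower bound on the complexity of $\mathcal G$, and it would be good to know whether membership is decidable. Also, a pattern assigns each pair of states to a single party. When a pair is required to be orthogonal for several parties, it is sufficient that some choice of pattern satisfy our criteria, but we have not determined whether this is necessary.

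\begin{thebibliography}{99}

\bibitem{ahmr} J. Agler, J. W. Helton, S. McCullough and L. Rodman, Positive semidefinite matrices with a given sparsity pattern, \emph{Linear Algebra Appl.} 107 (1988), 101--149.

\bibitem{bennett} C. H. Bennett, D. P. DiVincenzo, C. A. Fuchs, T. Mor, E. Rains, P. W. Shor, J. A. Smolin and W. K. Wootters, Quantum nonlocality without entanglement, \emph{Phys. Rev. A} 59 (1999), 1070--1091.

\bibitem{clmo} A. M. Childs, D. Leung, L. Man\v{c}inska and M. Ozols, A framework for bounding nonlocality of state discrimination, arXiv:1206.5822.

\bibitem{cohen} S. M. Cohen, Local approximation for perfect discrimination of quantum states, arXiv:2207.03573.

\bibitem{cdv} Y. Colin de Verdi\`ere, Sur un nouvel invariant des graphes et un crit\`ere de planarit\'e, \emph{J. Combin. Theory Ser. B} 50 (1990), 11--21.

\bibitem{dirac} G. A. Dirac, On rigid circuit graphs, \emph{Abh. Math. Sem. Univ. Hamburg} 25 (1961), 71--76.

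\bibitem{upb} D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin and B. M. Terhal, Unextendible product bases, uncompletable product bases and bound entanglement, arXiv:quant-ph/9908070.

\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{kknpp} S. Kim, D. W. Kribs, M. Nathanson, R. Pereira and S. Plosker, Graph structures for local distinguishability of quantum product states, arXiv:2606.26558.

\bibitem{kkb} M. Kleinmann, H. Kampermann and D. Bru{\ss}, Asymptotically perfect discrimination in the LOCC paradigm, arXiv:1105.5132.

\bibitem{kmnp} D. W. Kribs, C. Mintah, M. Nathanson and R. Pereira, Chordal graphs and distinguishability of quantum product states, arXiv:2305.10153.

\bibitem{ps} A. Parra and P. Scheffler, Characterizations and algorithmic applications of chordal graph embeddings, \emph{Discrete Appl. Math.} 79 (1997), 171--188.

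\bibitem{singer} J. Singer, A theorem in finite projective geometry and some applications to number theory, \emph{Trans. Amer. Math. Soc.} 43 (1938), 377--385.

\bibitem{tarjan} R. E. Tarjan, Decomposition by clique separators, \emph{Discrete Math.} 55 (1985), 221--232.

\bibitem{xd} Y. Xin and R. Duan, Local distinguishability of orthogonal $2\otimes3$ pure states, arXiv:0709.1651.

\bibitem{xu6} G.-B. Xu, H.-K. Wang, Y.-G. Yang and D.-H. Jiang, Local distinguishability of six bipartite orthogonal product states, arXiv:2607.02006.

\bibitem{xu5} G.-B. Xu, J. Zhan, Y.-G. Yang and D.-H. Jiang, Local distinguishability of five quadripartite orthogonal product states, arXiv:2610.29622.

\bibitem{zhao} Y. Zhao and L. Chen, Multiqubit orthogonal product bases, arXiv:2608.18421.

\end{thebibliography}

\end{document}
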